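\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Sph}{\mathbb S}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\1}{\mathbf 1}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cP}{\mathcal P}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Tr}{Tr}

\title{Near-Optimal Quantum Query Bounds for the Volume of\\
Uniformly Analytic, Strongly Convex Bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
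We determine, up to polylogarithmic factors, how many quantum membership queries are needed to estimate the volume of a uniformly analytic, strongly convex body. The input is the image, under an unknown linear map of condition number at most $\kappa$, of a body in $\R^n$ whose squared gauge about the origin is strongly convex and analytic, with constants independent of $n$. When these constants are large enough, $2\le\kappa\le\mathrm{poly}(n)$, and the relative error $\eps$ lies between $1/\mathrm{poly}(n)$ and a small constant, the query complexity is
\[
 \widetilde\Theta\bigl(\min\{n,\kappa/\eps\}+1/\eps\bigr).
\]
For constant $\kappa$ and $\eps$ this is polylogarithmic in $n$, whereas randomized algorithms need $\Omega(n^2)$ queries. Volume estimation therefore has an exponential quantum query speedup on this class. With bounds on only $k\ge9$ derivatives, the upper bound holds with an extra factor $(n/\eps)^{O(1/k)}$. The algorithm reads the logarithm of the volume from the phase of a slow unitary loop. The lower bounds extend the Fourier-rank method of Augustino et al.\ to log-determinants and to tensors. We count queries only.
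\end{abstract}

\section{Introduction}

\subsection{Motivation}

Optimization and volume estimation are the two basic tasks for a convex body $K\subset\R^n$ given by a membership oracle. In the second task we must, with probability at least $2/3$,
\begin{equation}
 \text{output $V$ such that }\ |\log V-\log\vol K|\le\eps .
 \label{eq:problem}
\end{equation}
Dyer, Frieze, and Kannan gave the first polynomial-time algorithm~\cite{DFK}. For well-rounded bodies and constant $\eps$, about $n^3$ classical queries suffice~\cite{CV}. Chakrabarti et al.~\cite{CCH} obtained a polynomial quantum speedup. They also proved an $\Omega(\sqrt n)$ lower bound, which excludes an exponential speedup for general bodies.

For optimization, Augustino et al.~\cite{ACF} and Childs~\cite{Childs} recently proved linear and nearly linear quantum lower bounds. The hard bodies in~\cite{ACF} are ellipsoids, and the source of hardness is a determinant. The volume of an ellipsoid is itself a determinant, so one might expect volume to be hard even for the smoothest bodies.

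However, the hard bodies of~\cite{CCH} are boxes, which have corners, and the hard ellipsoids of~\cite{ACF} have aspect ratio $\Theta(n)$. Neither example shows that high dimension alone is an obstacle. Classically it is one: nearly round ellipsoids already require $\Omega(n^2)$ queries (Theorem~\ref{thm:classical}). We show that the quantum situation is different, and we find the exact price of eccentricity and accuracy up to logarithms.

\subsection{Contributions}

Let $\norm x_K=\inf\{t>0:x\in tK\}$ be the gauge of $K$, and put $f_K=\frac12\norm\cdot_K^2$. We call $K$ \emph{$L$-analytic} if, at every unit vector,
\begin{equation}
 \nabla^2f_K\succeq L^{-1}I,
 \qquad
 \norm{D^jf_K}\le L^jj!\quad(j\ge1),
 \label{eq:analytic}
\end{equation}
where derivatives are measured in operator norm. The body need not be symmetric. A body has \emph{distortion $\kappa$} over $K_0$ if it equals $A^{-1}K_0$ for a matrix $A$ with singular values in $[1,\kappa]$. The algorithm knows $L$ and $\kappa$, but neither $A$ nor $K_0$.

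This class contains the centered ellipsoids with semiaxes in $[1/\kappa,1]$. For suitable constant $L$, it also contains all small radial perturbations of the ball by polynomials of a fixed degree. Its members thus cannot be learned with few queries.

\begin{theorem}[Quantum complexity of volume, informal]
\label{thm:intro}
Fix $a\ge1$ and a constant $L\ge L_0(a)$. Let $2\le\kappa\le n^a$ and $n^{-a}\le\eps\le\eps_0$, where $\eps_0$ is an absolute constant. For bodies of distortion $\kappa$ over an $L$-analytic body, the quantum membership-query complexity of \eqref{eq:problem} is
\[
 \min\{n,\kappa/\eps\}+1/\eps
\]
up to factors polylogarithmic in $n$.
\end{theorem}

\begin{theorem}[Exponential separation, informal]
\label{thm:intro-sep}
For the same class with constant $L$, $\kappa\ge2$, and $\eps\le1/2$, a quantum algorithm solves \eqref{eq:problem} with $\log^{O(1)}n$ queries. Every randomized algorithm needs $\Omega(n^2)$ queries.
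\end{theorem}

Theorem~\ref{thm:intro} combines Theorems~\ref{thm:upper}, \ref{thm:lower-kappa}, and~\ref{thm:lower-eps}. Theorem~\ref{thm:intro-sep} combines Theorems~\ref{thm:upper} and~\ref{thm:classical}. The formal upper bound also covers bodies with finitely many bounded derivatives.

\paragraph{Why previous approaches do not extend directly.}
Simulated annealing expresses $\log\vol K$ through expectations of energies whose standard deviation is of order $\sqrt n$. Quantum mean estimation~\cite{BHMT,Montanaro} pays for this standard deviation, even if samples are free. It repeatedly reflects about a fixed state, so each phase must be weak enough to leave that state nearly unchanged. Our phases are much stronger, and the intermediate states can be almost orthogonal to the initial one.

On the lower-bound side, the reflection argument of~\cite{ACF} concerns a sign and does not produce a factor $1/\eps$. Moreover, an argument based on a hidden $n\times n$ matrix cannot go much beyond $n$ queries.

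\paragraph{Proof overview.}
The algorithm has three layers. We first estimate the mean of a smooth function $G$ on the sphere $\Sph^{N-1}$ to accuracy $\eps/N$. Starting from the constant wavefunction, we alternate free motion with phases proportional to $G$, whose strength is slowly raised and then lowered. The state returns to the constant function times a phase. That phase is a polynomial in the strength, and its linear coefficient gives the mean. The proof expands the \emph{logarithm} of the wavefunction. The terms of this expansion depend on $N$ only through $\log N$, so a short loop suffices.

Next, we write the logarithm of a smooth log-concave integral as such a mean. A point of the sphere plays the role of the random seed of a Hamiltonian Monte Carlo chain. Finally, we precondition $K$ by the Hessian of $f_K$ at one point, and compute the log-determinant of that Hessian as another spherical mean.

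\paragraph{The lower bounds.}
For the term $\min\{n,\kappa/\eps\}$ we hide a Haar-random unitary in an ellipsoid. A short algorithm can correlate only with characters whose highest weight has many zero entries. We show that the phase $e^{i\log\vol K/(2\eps)}$ has little weight on these characters. For the term $1/\eps$ we hide a Gaussian tensor. After a small change of the prior, the acceptance probability becomes a band-limited function of the logarithm of the scale of the body, and Bernstein's inequality bounds its slope.

\subsection{Related work}

Cornelissen and Hamoudi~\cite{CH}, Cornelissen, Apers, and Gribling~\cite{CAG}, and Zhang~\cite{Zhang} improved the quantum algorithm of~\cite{CCH}; Zhang also improved the lower bound. These algorithms apply to general convex bodies, which ours does not, and their cost is polynomial in $n$. Nearly quadratic classical lower bounds for general bodies are due to Rademacher and Vempala~\cite{RV}; see also~\cite{Vempala}. Normalizing constants under bounds on the Hessian alone are studied in~\cite{GLL,CLL}.

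Our quantum lower bounds start from the idea of~\cite{ACF,Childs} that an output probability is a combination of functions that each see a low-rank part of the hidden matrix. At constant accuracy, Theorem~\ref{thm:lower-kappa} is close to the determinant bound of~\cite{ACF}; the new feature is the product $\kappa/\eps$. Choosing a measure according to the support of its Fourier transform follows Childs~\cite{Childs}, who also proves a lower bound for the magnitude of the determinant.

The algorithm draws on several known ideas. Adding many small phases coherently is the mechanism of Heisenberg-limited metrology~\cite{GLM}. Reading a mean from a first-order energy shift is the Hellmann--Feynman principle. High-order adiabatic expansions are developed in~\cite{Nenciu}, and for extended lattice systems in~\cite{BDF}; we use smoothness where the latter uses spatial locality. We also use thermodynamic integration~\cite{GM}, contraction of Hamiltonian Monte Carlo~\cite{MS,ChenV}, collocation~\cite{LSV}, and Chebyshev expansion of the log-determinant~\cite{HMS}.

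\subsection{Organization}

Section~\ref{sec:prelim} defines the bodies and the query model. Section~\ref{sec:sphere} estimates spherical means, and Section~\ref{sec:gibbs} applies the result to log-concave integrals. Section~\ref{sec:main} proves the volume upper bound. Section~\ref{sec:lower} proves the lower bounds.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Basic notation}

We write $|x|$ for the Euclidean norm and $\norm{D^jF}$ for the norm of the $j$th derivative as a multilinear map. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. Subscripts on them indicate dependence on a parameter.

\begin{definition}[Regular bodies]
Let $k\ge9$ and $B\ge2$. A convex body $K\subset\R^n$ with the origin in its interior is \emph{$(k,B)$-regular} if $f_K$ is $C^k$ away from the origin and, at every unit vector,
\[
 \nabla^2f_K\succeq B^{-1}I,\qquad \norm{D^jf_K}\le B^j\quad(1\le j\le k).
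\]
\end{definition}

An $L$-analytic body is $(k,Lk)$-regular for every $k\ge9$. By homogeneity, a regular body satisfies $\norm{D^jf_K(x)}\le B^j|x|^{2-j}$ and $|x|^2/(2B)\le f_K(x)\le B^2|x|^2/2$. We put
\begin{equation}
 \Xi:=kB\log(4n\kappa/\eps),
 \qquad
 \cP:=\Xi^{C}(n/\eps)^{C/k},
 \label{eq:P}
\end{equation}
and call a quantity \emph{moderate} if it is at most $\Xi^C$.

\subsection{The query model}

As in~\cite{ACF}, the algorithm fixes a finite set of query points independently of $K$, and a query maps $|x,b\rangle$ to $|x,b\oplus\1[x\in K]\rangle$. Operations independent of $K$ are free. We use the standard consequence of the polynomial method~\cite{BBC}: after $T$ queries, the expectation of any bounded function of the output is a polynomial of degree at most $2T$ in the membership bits.

Our algorithm has a workspace register $L^2(\Sph^{N-1})$. Subroutines read its content after rounding to a fine finite net, so only finitely many points are ever queried. There are finitely many oracles on these points. The reachable states therefore span a finite-dimensional space, and the workspace may be taken finite.

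\begin{definition}[Evaluation cost]
A map $F$ \emph{can be evaluated at cost $Q$} if, for every $\delta\in(0,1/2)$, a quantum procedure with $Q\log^C(knB\kappa/\delta)$ queries does the following. Given $x$ with $|x|\le1/\delta$, it returns $F(x)$ within error $\delta$ with probability at least $1-\delta$.
\end{definition}

Bisection along a ray evaluates $f_K$ at cost $1$ for all the bodies we consider.

\begin{lemma}[Phases and gradients]
\label{lem:eval}
Suppose a real function $F$ can be evaluated at cost $Q$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Two evaluations with error $\delta$ implement the controlled gate $e^{itF}$ within $|t|\delta+2\sqrt\delta$.
\item If $\nabla F(0)=0$ and $\nabla F$ is $(knB\kappa)^C$-Lipschitz, then $\nabla F$ can be evaluated at cost $Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), compute the estimate coherently, apply its phase, and uncompute. Accurate estimates contribute error at most $|t|\delta$, and the others have total amplitude at most $\sqrt\delta$.

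Part (ii) is Jordan's algorithm~\cite{Jordan,GAW}. Let $g\ge1$ be a known bound on $|\nabla F(x)|$. Prepare the uniform superposition over $y\in\{0,\dots,P-1\}^n$ and apply the phase $2\pi PF(x+\ell y/P)/(4g\ell)$. For inverse-polynomial $\ell$, Taylor's theorem shows that the state is within $1/100$ of a product of Fourier states, up to a global phase. A Fourier measurement returns each coordinate of $\nabla F(x)$ within $O(g/P)$ with probability at least $3/4$. Take $P=\lceil Cgn/\delta\rceil$ and coordinatewise medians of $O(\log(n/\delta))$ runs.
\end{proof}

\subsection{Polynomial inequalities}

We use the following standard facts~\cite{Trefethen,Boas}. Let $P$ have degree at most $p$ and satisfy $|P|\le1$ on $[-1,1]$. Then $|P'|\le p^2$ on $[-1,1]$ (Markov), and $|P(x)|\le\cosh1<2$ for $|x|\le1+1/(2p^2)$ (Chebyshev). Interpolation at $p+1$ Chebyshev nodes has norm at most $p+1$ in the supremum norm. Finally, an entire function of exponential type $\lambda$ that is bounded by $1$ on $\R$ has derivative at most $\lambda$ there (Bernstein). By duality, the last statement also holds for functions with values in a Banach space.

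\section{Spherical means from adiabatic phases}
\label{sec:sphere}

Let $N\ge4$ be even and put $m=N-1$. In this section, $\E$ and the $L^2$ norm refer to the uniform probability measure on $\Sph=\Sph^{N-1}$. For a skew-symmetric matrix $A$, let $\partial_AF(x)=\frac{d}{dt}F(e^{tA}x)|_{t=0}$. For complex-valued $F$, define
\[
 [F]_j:=\sup\bigl\{\norm{\partial_{A_1}\cdots\partial_{A_j}F}_\infty:\ \norm{A_1},\dots,\norm{A_j}\le1\bigr\},
 \qquad [F]_0:=\norm F_\infty .
\]

\begin{theorem}[Spherical means]
\label{thm:sphere}
Let $k\ge8$, $B\ge1$, and $0<\eps\le1/2$. Let $G\in C^k(\Sph)$ be real, with $[G]_j\le B^{j+1}$ for $0\le j\le k$. Then $\E G$ can be estimated within $\eps/N$, with probability at least $0.95$, using
\[
 (kB\log N)^C\,(N/\eps)^{C/k}\,\eps^{-1}
\]
controlled gates $e^{itG}$ on $L^2(\Sph)$, each with $|t|\le N$.
\end{theorem}

\subsection{Calculus on the sphere}

Let $\cL=-\Delta/m$, where $\Delta$ is the Laplace--Beltrami operator. Let $\Gamma(F,H)=\nabla F\cdot\nabla H$, with no complex conjugation. The normalization is chosen so that
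\begin{equation}
 \cL e^{mS}=m\bigl(\cL S-\Gamma(S,S)\bigr)e^{mS}.
 \label{eq:exp}
\end{equation}
Define
\[
 \cR F:=\int_0^\infty e^{-t\cL}(F-\E F)\,dt,
 \qquad
 \norm F_{(d)}:=\sum_{j=0}^d\frac{[F]_j}{j!\,B^j}.
\]
For $F\in C^2$, we have $\cL\cR F=F-\E F$ and $\E\cR F=0$.

\begin{lemma}[Operator bounds]
\label{lem:calculus}
For $2\le d\le k$,
\begin{gather*}
 \norm{\cL F}_{(d-2)}\le(kB)^2\norm F_{(d)},\qquad
 \norm{\cR F}_{(d)}\le4\log N\,\norm F_{(d)},\\
 \norm{\Gamma(F,H)}_{(d-1)}\le2(kB)^2\norm F_{(d)}\norm H_{(d)} .
\end{gather*}
\end{lemma}

\begin{proof}
Let $J$ be a uniformly random orthogonal matrix with $J^2=-I$. The curve $e^{tJ}x$ is a unit-speed geodesic from $x$ in a uniformly random direction. Hence $\cL=-\E_J\partial_J^2$ and $[\cL F]_j\le[F]_{j+2}$. This gives the bound for $\cL$.

Every unit tangent vector at $x$ equals $Ax$ for a skew-symmetric $A$ of norm one. Treating real and imaginary parts separately gives $|\nabla F|\le\sqrt2[F]_1$. Rotation invariance gives $\partial_A\Gamma(F,H)=\Gamma(\partial_AF,H)+\Gamma(F,\partial_AH)$. Therefore
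\[
 [\Gamma(F,H)]_j\le2\sum_{l=0}^j\binom jl[F]_{l+1}[H]_{j-l+1},
\]
and summing over $j$ gives the bound for $\Gamma$.

The spherical harmonics of degree $l$ have dimension at most $N^l$, and $\cL$ acts on them with eigenvalue $l(l+N-2)/m\ge l$. For $t\ge\log N$, the kernel $p_t$ of $e^{-t\cL}$ thus satisfies
\[
 \norm{p_t(x,\cdot)-1}_{L^2}^2\le\sum_{l\ge1}(Ne^{-2t})^l\le2Ne^{-2t}.
\]
For smaller $t$, use $\norm{p_t(x,\cdot)-1}_{L^1}\le2$. Integrating in $t$ gives $\norm{\cR F}_\infty\le(2\log N+1)\norm F_\infty$. Since $\cR$ commutes with rotations, it commutes with every $\partial_A$, and the same bound holds for each $[\,\cdot\,]_j$.
\end{proof}

\subsection{The phase of a slow loop}

Put $p=\lfloor k/4\rfloor\ge2$. For an integer $M\ge3p^2$, define
\[
 \tau:=M^{-1/2},\qquad
 w(s):=\prod_{l=0}^{p-1}\sin^2\bigl(\pi(s-l/M)\bigr),\qquad
 \bar w:=\frac1M\sum_{j=0}^{M-1}w(j/M).
\]
The function $w$ is a nonnegative trigonometric polynomial of degree $p$ and period one, with mean $\bar w$. Each of its $2p+1$ Fourier coefficients has modulus at most $\bar w$, and $w(1/2)\ge1/2$. Hence $\bar w\ge1/(4p+2)$. For $a\in[-1,1]$, set
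\begin{equation}
 V_j:=e^{ima\tau^2w(j/M)G}\,e^{-i\tau\cL},
 \qquad
 U_a:=V_{M-1}\cdots V_1V_0 .
 \label{eq:loop}
\end{equation}
This circuit uses $M$ gates that depend on $G$.

\begin{lemma}[Return with a polynomial phase]
\label{lem:loop}
There is $\Lambda=(kB\log N)^C$ with the following property. Let $0<\delta\le1$ and
\[
 M=\bigl\lceil4\Lambda^2(16m\Lambda/\delta)^{2/(p-1)}\bigr\rceil .
\]
For every $G$ as in Theorem~\ref{thm:sphere}, there is a real polynomial $\Phi$ of degree at most $p$ such that $\Phi(0)=0$, $\Phi'(0)=m\bar w\,\E G$, and
\[
 \norm{U_a\1-e^{i\Phi(a)}\1}_{L^2}\le\delta,\qquad|\Phi(a)|\le2m\Lambda
 \qquad(-1\le a\le1).
\]
\end{lemma}

\begin{proof}
We construct an approximate trajectory proportional to $e^{mS(u,s)}$. Here $s=j/M$ labels the step, $u\in[0,1]$ is the fraction of its free motion already performed, and $S(u,s)$ is a function on $\Sph$. By \eqref{eq:exp}, the trajectory would be exact if the residuals
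\begin{align*}
 R_1&:=\partial_uS+i\tau\bigl(\cL S-\Gamma(S,S)\bigr),\\
 R_2&:=S(1,s)+ia\tau^2w(s)G-S(0,s+\tau^2)-i\tau c(s)
\end{align*}
vanished for some scalar function $c$.

\emph{Construction.}
Let $\mathsf DZ(s):=(Z(s+\tau^2)-Z(s))/\tau^2$. Start with $Z_0=E_0=0$. For $r=1,\dots,p$, define in order
\begin{align*}
 Q_r&:=\sum_{l+l'=r}\Gamma(S_l,S_{l'}),
 \qquad\qquad Y_r(u,s):=-i\int_0^uE_{r-1}(u',s)\,du',\\
 F_r(s)&:=\1[r=1]\,aw(s)G+i\mathsf DZ_{r-1}(s)-\int_0^1(\cL Y_r-Q_r)(u,s)\,du,\\
 Z_r&:=\cR F_r,\qquad c_r:=\E F_r,\qquad S_r:=Z_r+Y_r,\qquad E_r:=\cL S_r-Q_r .
\end{align*}
The indices $l,l'$ range over $1,\dots,p$, and the same formula defines $Q_r$ for $p<r\le2p$. Put
\[
 S:=\sum_{r=1}^p\tau^rS_r,\qquad c:=\sum_{r=1}^{p-1}\tau^rc_r .
\]
We have $S_r(0,s)=Z_r(s)$ and $\partial_uS_r=-iE_{r-1}$. For $r<p$, the identity $\cL Z_r+c_r=F_r$ can be rewritten as
\[
 Y_{r+1}(1,s)+\1[r=1]\,iaw(s)G=\mathsf DZ_{r-1}(s)+ic_r(s).
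\]
All terms of order at most $\tau^p$ therefore cancel, and
\begin{equation}
 R_1=i\tau^{p+1}E_p-i\sum_{r=p+1}^{2p}\tau^{r+1}Q_r,
 \qquad
 R_2=-\tau^{p+1}\mathsf DZ_{p-1}-\tau^{p+2}\mathsf DZ_p .
 \label{eq:residuals}
\end{equation}

Induction gives three further properties. First, $S_r$ is a polynomial in $a$ of degree at most $r$ with no constant term. Second, it is a trigonometric polynomial in $s$ of degree at most $pr$. Third, $S_r(\cdot,s)=0$ whenever $w$ vanishes at $s,s+1/M,\dots,s+(r-1)/M$. The choice of $w$ thus gives $S(\cdot,0)=S(\cdot,1)=0$.

\emph{Size of the terms.}
Each order uses at most four derivatives. Let $x_r$ be the supremum of $\norm{S_r}_{(k-4r+4)}$ over $u$, $s$, and $a$. Bernstein's inequality bounds the corresponding norm of $\mathsf DZ_r$ by $2\pi p^2x_r$. Also $\norm G_{(k)}\le eB$. Lemma~\ref{lem:calculus} now gives, with $\Lambda_0=C(kB)^4\log N$,
\[
 x_1\le\Lambda_0,\qquad
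 x_r\le\Lambda_0\Bigl(x_{r-1}+\sum_{l+l'\in\{r-1,\,r\}}x_lx_{l'}\Bigr).
\]
Since $\sum_{l+l'=r}(ll')^{-2}\le14/r^2$, induction yields $x_r\le(74\Lambda_0)^{2r-1}/r^2$. Hence there is $\Lambda=(kB\log N)^C$, independent of $M$, such that $E_r$, $Q_r$, $\mathsf DZ_r$, and $c_r$ are uniformly bounded by $\Lambda^r$.

Our choice of $M$ gives $\Lambda\tau\le1/2$. By \eqref{eq:residuals}, both residuals are uniformly bounded by $\eta:=2\tau(\Lambda\tau)^p$, and
\begin{equation}
 mM\eta=2m\Lambda(\Lambda\tau)^{p-1}\le\delta/8 .
 \label{eq:eta}
\end{equation}

\emph{Comparison with the circuit.}
Let
\[
 \psi_j:=\exp\Bigl(mS(0,j/M)+im\tau\sum_{l<j}c(l/M)\Bigr),
\]
and let $\psi_j(u)$ be the same expression with $S(u,j/M)$ in place of $S(0,j/M)$. Then
\[
 \partial_u\psi_j(u)=-i\tau\cL\psi_j(u)+mR_1\psi_j(u).
\]
Duhamel's formula and Gr\"onwall's inequality give $\norm{\psi_j(1)-e^{-i\tau\cL}\psi_j}\le(e^{m\eta}-1)\norm{\psi_j}$ in $L^2$. Moreover, $\psi_{j+1}=e^{-mR_2}e^{ima\tau^2w(j/M)G}\psi_j(1)$. Therefore
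\[
 \norm{\psi_{j+1}-V_j\psi_j}\le(e^{2m\eta}-1)\norm{\psi_j}.
\]
Each $V_j$ is unitary and $\psi_0=\1$, so $\norm{\psi_j}\le e^{2mj\eta}$. Summing the errors and using \eqref{eq:eta} gives
\[
 \norm{\psi_M-U_a\1}\le e^{2mM\eta}-1\le\delta/2 .
\]
The final state is $\psi_M=e^{i\Psi(a)}\1$, where $\Psi(a)=m\tau\sum_{j<M}c(j/M)$ is a complex polynomial of degree at most $p$ with $\Psi(0)=0$. Since $U_a\1$ has norm one, $|e^{i\Psi(a)}|$ is within $\delta/2$ of one. Taking $\Phi=\operatorname{Re}\Psi$ thus gives error at most $\delta$. Also $|c|\le2\Lambda\tau$, so $|\Phi|\le2m\Lambda$.

\emph{The linear coefficient.}
The functions $Z_{r-1}$ and $\cL Y_r$ have mean zero, and $Q_r$ is divisible by $a^2$. Hence $c(s)=\tau aw(s)\E G$ up to terms divisible by $a^2$. Summing over the steps gives $\Phi'(0)=m\bar w\,\E G$.
\end{proof}

\subsection{From the phase to the mean}

Phase estimation reveals $\Phi(a)$ only modulo $2\pi$. We remove the ambiguity by learning $\Phi$ on slowly growing intervals.

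\begin{proof}[Proof of Theorem~\ref{thm:sphere}]
Assume first that $U_a\1=e^{i\Phi(a)}\1$ exactly, and put $\zeta=\eps/(50p^4)$. Phase estimation~\cite{Kitaev} gives $\Phi(a)$ modulo $2\pi$ within $\zeta$, with failure probability $\gamma$, from $O(\zeta^{-1}\log(1/\gamma))$ controlled uses of $U_a$.

We maintain a polynomial $\widehat\Phi$ of degree at most $p$ with $|\widehat\Phi-\Phi|\le1/2$ on $[-\rho,\rho]$. By Markov's inequality, we may start with $\widehat\Phi=0$ and $\rho=1/(4mp^2\Lambda)$. Let $\rho'=\min\{1,\rho(1+1/(2p^2))\}$. Chebyshev's inequality gives $|\widehat\Phi-\Phi|\le1$ on $[-\rho',\rho']$. Estimate the phase at the $p+1$ Chebyshev nodes of this interval, and at each node choose the lift nearest to $\widehat\Phi$. These values are within $\zeta$ of $\Phi$. Their interpolant has error at most $(p+1)\zeta\le1/2$ on $[-\rho',\rho']$, which restores the invariant.

After $O(p^2\log(m\Lambda))$ stages we reach $\rho=1$. Markov's inequality then gives $|\widehat\Phi'(0)-\Phi'(0)|\le p^2(p+1)\zeta$. Thus $\widehat\Phi'(0)/(m\bar w)$ is within $\eps/N$ of $\E G$.

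With total failure probability $0.01$, the procedure uses the circuits $U_a$ at most $W=(kB\log N)^C/\eps$ times, and $W$ does not depend on $\delta$. Take $\delta=1/(100W)$ in Lemma~\ref{lem:loop}. Replacing the ideal phases by the true circuits changes the final state by at most $0.01$. The number of gates is $WM$, which has the stated form.
\end{proof}

\section{From spherical means to log-concave integrals}
\label{sec:gibbs}

\begin{proposition}[Smooth log-concave integrals]
\label{prop:gibbs}
Let $k\ge9$, $B\ge2$, and $0<\eps\le1/2$. Let $f\in C^k(\R^n)$ satisfy $|f(0)|\le1$, $\nabla f(0)=0$, and, everywhere,
\[
 \nabla^2f\succeq B^{-1}I,\qquad\norm{D^jf}\le B^j\quad(2\le j\le k).
\]
If $f$ can be evaluated at cost $Q$, then $\log\int e^{-nf}$ can be estimated within $\eps$, with probability at least $0.9$, using $\cP Q/\eps$ queries.
\end{proposition}

\subsection{Tame maps}

Call a map \emph{tame} on a set if it is $C^{k-1}$ and its $j$th derivative has norm at most $\Xi^{C(j+1)}$ there, for $0\le j\le k-1$. The $j$th derivative of a composition is a sum over the at most $j^j$ partitions of a $j$-element set. A composition of a bounded number of tame maps is therefore tame. For long compositions we use the following lemma. Products of Banach spaces carry the maximum norm.

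\begin{lemma}[Derivatives of a fixed point]
\label{lem:fixed}
Let $y=F(y,z)$, where $F$ is a $C^d$ map between Banach spaces. Suppose that at this point $\norm{D_yF}\le1-\gamma$ and $\norm{D^jF}\le b^j$ for $1\le j\le d$, where $\gamma>0$ and $b\ge1$. Then the local solution $y(z)$ is $C^d$, and $\norm{D^jy}\le(3jb^3/\gamma^2)^j$ for $1\le j\le d$.
\end{lemma}

\begin{proof}
The implicit function theorem gives smoothness. The map $Y(z)=(y(z),z)$ satisfies $\norm{DY}\le b/\gamma$. For $j\ge2$,
\[
 (I-D_yF)D^jy=\sum_\pi D^{l}F\bigl[D^{|\pi_1|}Y,\dots,D^{|\pi_l|}Y\bigr],
\]
where $\pi$ ranges over partitions of the $j$ directions into $l\ge2$ blocks. Unfolding this identity expresses $D^jy$ as a sum over rooted trees with $j$ labelled leaves in which every internal vertex has at least two children. Adding leaves one at a time shows that there are at most $(3j)^j$ such trees. Each has fewer than $j$ internal vertices and fewer than $2j$ edges, so it contributes at most $\gamma^{-j}b^{2j}(b/\gamma)^j$.
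\end{proof}

\begin{lemma}[Interpolation]
\label{lem:interp}
On an interval or rectangle of moderate size, tame maps are approximated uniformly within $\delta$ by a fixed linear interpolation operator with $\Xi^C\delta^{-C/k}$ nodes. The operator has norm at most $k$ on an interval and $k^2$ on a rectangle.
\end{lemma}

\begin{proof}
Cut the domain into cells of side at most $\ell=\Xi^{-C'}\delta^{1/(k-1)}$. In each cell use $k-1$ Chebyshev nodes per variable. The operator reproduces the Taylor polynomial of degree $k-2$, so the error is at most $(1+k^2)\Xi^{Ck}(2\ell)^{k-1}$. This is at most $\delta$ for a large enough constant $C'$.
\end{proof}

\subsection{A smooth function of the random seed}

\begin{proof}[Proof of Proposition~\ref{prop:gibbs}]
Put $g=f-|x|^2/2$ and $f_s=|x|^2/2+sg$ for $s\in[0,1]$. The Hessian of $f_s$ has spectrum in $[1/B,B^2]$. Let $\pi_s$ have density proportional to $e^{-nf_s}$. Differentiating $\log\int e^{-nf_s}$ gives
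\begin{equation}
 \log\int e^{-nf}=\frac n2\log\frac{2\pi}n-n\int_0^1\E_{\pi_s}g\,ds .
 \label{eq:thermo}
\end{equation}
Integration by parts gives $\E_{\pi_s}[x\cdot\nabla f_s]=1$, and hence $\E_{\pi_s}|x|^2\le B$.

\emph{A contracting chain.}
Let $h=1/(2kB^3)$. For $0\le t\le h$, let $X(t)=X(t;x,v,s)$ solve
\begin{equation}
 X(t)=x+tv-\int_0^t(t-u)\nabla f_s(X(u))\,du .
 \label{eq:flow}
\end{equation}
Since $|\nabla f_s(y)|\le B^2|y|$, we have $|X(t)|\le2(|x|+h|v|)$. This Hamiltonian flow preserves phase-space volume and the energy $f_s(x)+|v|^2/2$. Thus $X(h)\sim\pi_s$ when $x\sim\pi_s$ and $v\sim\mathcal N(0,I/n)$ are independent.

The Jacobian $J=\partial X/\partial x$ satisfies $J(t)=I-\int_0^t(t-u)\nabla^2f_s(X(u))J(u)\,du$. Hence $\norm{J(t)-I}\le h^2B^2$. Substituting this back shows that $J(h)$ is within $h^4B^4/2$ of $I-\frac{h^2}2\bar H$, where $\bar H$ is an average of Hessians. It follows that
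\[
 \norm{J(h)}\le1-\gamma,\qquad\gamma:=h^2/(4B).
\]

Let $\nu$ be the least even integer above $C\gamma^{-1}\log(nB/\eps)$; it is moderate. Define $x_0=0$ and $x_i=X(h;x_{i-1},v_i,s)$ for $1\le i\le\nu$, with independent $v_i\sim\mathcal N(0,I/n)$. Couple this chain to one started from $\pi_s$ with the same velocities. Since $|\nabla g(x)|\le B^2|x|$,
\begin{equation}
 |\E g(x_\nu)-\E_{\pi_s}g|\le2B^3e^{-\gamma\nu}\le\eps/(4n).
 \label{eq:mix}
\end{equation}

\emph{Reduction to the sphere.}
Put $N=n\nu$ and write $(v_1,\dots,v_\nu)=\rho\theta$. The direction $\theta$ is uniform on $\Sph^{N-1}$ and independent of the radius $\rho$. Define
\[
 H(\theta,\rho,s):=g(x_\nu),\qquad
 G(\theta):=\int_0^1\E_\rho\bigl[H(\theta,\rho,s)\1[\rho\le\nu]\bigr]\,ds .
\]
Contraction gives $|x_i|\le|x_{i-1}|+2h|v_i|$. Thus $|x_i|\le\sqrt\nu\rho$ and $|H|\le1+B^2\nu\rho^2$. Gaussian concentration gives $\Pr[\rho>\nu]\le e^{-\nu^2/8}$. By Cauchy--Schwarz, the cutoff changes the mean by at most $CB^2\nu^2e^{-\nu^2/16}\le\eps/(4n)$. In view of \eqref{eq:thermo} and \eqref{eq:mix}, it suffices to estimate $\E G$ within $\eps/(2n)$.

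\emph{Smoothness.}
All positions and velocities are now of moderate size. Rescale time in \eqref{eq:flow} to $[0,1]$. The equation becomes a fixed-point equation in $C([0,1];\R^n)$ with parameters $(t,x,v,s)$, a tame right side, and contraction factor at most $1/2$. By Lemma~\ref{lem:fixed}, $X$ is tame in $(t,x,v,s)$.

The equations $x_i=X(h;x_{i-1},\rho\theta_i,s)$ form a second fixed-point equation, for $(x_1,\dots,x_\nu)$, with contraction factor $1-\gamma$ in the maximum norm. Since $1/\gamma$ is moderate, Lemma~\ref{lem:fixed} shows that $H$ is tame. Finally, $\partial_{A_1}\cdots\partial_{A_j}H$ is a sum of at most $j^j$ Euclidean derivatives applied to vectors of norm at most one. Hence $[G]_j\le\Xi^{C(j+1)}$ for $j\le k-1$.

\emph{Evaluation.}
Apply Lemma~\ref{lem:interp} in the variables $(\rho,s)$ and integrate the interpolant. This gives $G(\theta)$ within $\delta$ as a known linear combination of $\Xi^C\delta^{-C/k}$ values of $H$, with total absolute weight at most $k^2$.

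Each value of $H$ requires solving \eqref{eq:flow} $\nu$ times. Replace $u\mapsto\nabla f_s(X(u))$ in \eqref{eq:flow} by its interpolant from Lemma~\ref{lem:interp}. The resulting map on paths has Lipschitz constant at most $kh^2B^2/2\le1/2$, and it moves the true solution by at most $\delta$. Gradient errors of size $\delta$ perturb it by at most $\delta$. Thus $O(\log(\Xi/\delta))$ iterations give the solution within $O(\delta)$. By contraction, the error after $\nu$ steps is $O(\nu\delta)$.

Decrease $\delta$ by a moderate factor, use Lemma~\ref{lem:eval}(ii) for the gradients, and take a union bound over all calls. We obtain $G(\theta)$ within $\delta$, with failure probability $\delta$, from $Q\,\Xi^C\delta^{-C/k}\log^C(1/\delta)$ queries.

Now apply Theorem~\ref{thm:sphere} with $k-1$ derivatives. It needs $W\le\cP/\eps$ phase gates and achieves error $\eps/N\le\eps/(2n)$. Implement the gates by Lemma~\ref{lem:eval}(i) with $\delta=c/(NW^2)$, so that their total error is at most $0.01$. Since $\delta^{-C/k}\log^C(1/\delta)$ is again of the form $\cP$, the total is $\cP Q/\eps$ queries.
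\end{proof}

\section{Main result: the volume upper bound}
\label{sec:main}

\begin{theorem}[Volume upper bound]
\label{thm:upper}
Let $n\ge2$, $k\ge9$, $B\ge2$, $\kappa\ge1$, and $2^{-n}\le\eps\le1/2$. There is a quantum algorithm that solves \eqref{eq:problem} for every body of distortion $\kappa$ over a $(k,B)$-regular body, using
\[
 \bigl(kB\log(4n\kappa/\eps)\bigr)^C\,(n/\eps)^{C/k}\,
 \bigl(\min\{n,\kappa/\eps\}+1/\eps\bigr)
\]
membership queries. Over an $L$-analytic body, the first two factors can be replaced by $(L\log(4n\kappa/\eps))^C$.
\end{theorem}

The last sentence follows by taking $k=9+\lceil\log(n/\eps)\rceil$ and $B=Lk$. We first treat bodies without distortion.

\subsection{Regular bodies}

\begin{lemma}[Volume of a regular body]
\label{lem:round}
Let $K$ be $(k,B)$-regular, and suppose that $f_K$ can be evaluated at cost $Q$. For $2^{-n}\le\eps\le1/2$, one can estimate $\log\vol K$ within $\eps/2$, with probability at least $0.9$, using $\cP Q/\eps$ queries.
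\end{lemma}

\begin{proof}
Integration over level sets gives
\[
 \int e^{-nf_K}=(2/n)^{n/2}\,(n/2)!\,\vol K,
\]
and shows that $2nf_K$ has the $\chi_n^2$ distribution under the density proportional to $e^{-nf_K}$. The function $f_K$ need not be smooth at the origin, so we modify it there.

Put $b=10^{-4}$. Let $\omega$ be the convolution of $\max\{t,0\}$ with $k$ copies of the uniform density on $[-b/k,b/k]$. Then $\omega$ is convex and $C^k$, with $0\le\omega'\le1$ and $|\omega^{(j)}|\le(k/b)^{j-1}$. It vanishes for $t\le-b$, equals $t$ for $t\ge b$, and satisfies $\omega(t)\ge t$. Define
\[
 q(x):=\frac{|x|^2}{4B}+2b,\qquad f:=q+\omega(f_K-q).
\]
We have $f\ge f_K$ everywhere. Where $f_K\le b$, we have $f=q$. Since $q\le f_K/2+2b$, we have $f=f_K$ where $f_K\ge6b$. In the remaining region, $c/B\le|x|\le\sqrt B$. The chain rule therefore gives $\norm{D^jf}\le(kB)^{Cj}$ on $\R^n$ for $2\le j\le k$. Moreover,
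\[
 \nabla^2f\succeq(1-\omega')\nabla^2q+\omega'\nabla^2f_K\succeq I/(2B).
\]
Proposition~\ref{prop:gibbs} thus estimates $\log\int e^{-nf}$ within $\eps/4$. Finally,
\[
 0\le1-\frac{\int e^{-nf}}{\int e^{-nf_K}}
 \le\Pr[\chi_n^2\le12bn]\le(12eb)^{n/2}\le16^{-n}\le\eps/8,
\]
so the modification changes the logarithm by at most $\eps/4$.
\end{proof}

\subsection{Removing the distortion}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $K=A^{-1}K_0$, so that $f_K(x)=f_{K_0}(Ax)$. Define
\[
 H:=\nabla^2f_K(e_1)=A^TH_0A,\qquad H_0:=\nabla^2f_{K_0}(Ae_1).
\]
The spectrum of $H_0$ lies in $[1/B,B^2]$, and that of $H$ lies in $[1/B,B^2\kappa^2]$. The matrix $P=AH^{-1/2}$ satisfies $P^TH_0P=I$, so its singular values lie in $[1/B,\sqrt B]$. Hence $K':=H^{1/2}K=P^{-1}K_0$ is $(k,B^3)$-regular, and
\begin{equation}
 \log\vol K=\log\vol K'-\tfrac12\log\det H .
 \label{eq:split}
\end{equation}

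The gradient of $f_K$ is $B^2\kappa^2$-Lipschitz, and $\norm{D^3f_K}\le2B^3\kappa^3$ on $\{|x|\ge1/2\}$. By Lemma~\ref{lem:eval}(ii) and a finite difference with inverse-polynomial step, $v\mapsto Hv$ can be evaluated at cost $1$. We use the cheaper of two procedures.

\emph{Learning the Hessian.}
Evaluating the $n$ columns and symmetrizing gives, with probability at least $0.99$, a matrix $\widehat H$ with $H/2\preceq\widehat H\preceq2H$. Use $\widehat H$ in place of $H$ in \eqref{eq:split}. Its determinant is known. The body $\widehat H^{1/2}K$ is $(k,CB^3)$-regular, and its squared gauge can be evaluated at cost $1$. Lemma~\ref{lem:round} gives a total of $\cP(n+1/\eps)$ queries.

\emph{Using the Hessian implicitly.}
The functions $z^{-1/2}$ and $\log z$ are analytic and polynomially bounded inside the ellipse with foci $1/B$ and $B^2\kappa^2$ that passes through $1/(2B)$. Their Chebyshev series on $[1/B,B^2\kappa^2]$ therefore reach error $\delta$ at degree $O(B^{3/2}\kappa\log(B\kappa/\delta))$~\cite[Theorem~8.2]{Trefethen}. The three-term recurrence amplifies errors in the matrix--vector products by a polynomial in the degree. Thus $H^{-1/2}v$ and $(\log H)v$ can be evaluated at cost $B^{3/2}\kappa$.

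Since $f_{K'}(x)=f_K(H^{-1/2}x)$, Lemma~\ref{lem:round} estimates the first term of \eqref{eq:split} within $\eps/2$. For the second term, put $N=2n$ and
\[
 G(\theta):=\theta^T(\log H\oplus0_n)\theta,\qquad\theta\in\Sph^{N-1}.
\]
Then $N\E G=\log\det H$ and $[G]_j\le2^j\log(B^2\kappa^2)$. Theorem~\ref{thm:sphere} and Lemma~\ref{lem:eval}(i) estimate $\log\det H$ within $\eps$ with probability at least $0.9$. This procedure uses $\cP\kappa/\eps$ queries.

Both procedures succeed with probability at least $2/3$, and $\min\{n+1/\eps,\kappa/\eps\}\le\min\{n,\kappa/\eps\}+1/\eps$.
\end{proof}

\section{Lower bounds on volume estimation}
\label{sec:lower}

The quantum bounds in this section hold for every finite set of query points.

\subsection{Distortion and accuracy multiply}

\begin{theorem}[Ellipsoid lower bound]
\label{thm:lower-kappa}
There is an absolute $\eps_0>0$ such that, for $\kappa\ge2$ and $0<\eps\le\eps_0$, every quantum algorithm that solves \eqref{eq:problem} for all bodies of distortion $\kappa$ over the unit ball makes $\Omega(\min\{n,\kappa/\eps\})$ queries.
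\end{theorem}

Let $m=2d+1$, and let $U$ be Haar-random in the unitary group $\mathsf U(m)$, with eigenvalues $e^{i\theta_1},\dots,e^{i\theta_m}$. Say that a function of $U$ has \emph{rank at most $r$} if it is a finite sum of bounded measurable functions, each determined by $Uz_1,\dots,Uz_r$ for some fixed vectors $z_i$. Let $\Pi_d$ be the projection in $L^2(\R/2\pi\mathbb Z)$ onto the frequencies $|j|\le d$. The next lemma replaces the reflection argument of~\cite{ACF}.

\begin{lemma}[Correlation with a multiplicative phase]
\label{lem:slater}
Let $h$ be a real function on the circle and put $F(U)=\prod_le^{ih(\theta_l)}$. Let $p$ have rank at most $r\le d$, with $|p|\le1$. For every unit vector $\phi$ in the range of $\Pi_{d-r}$,
\[
 |\E[\overline Fp]|\le\norm{\Pi_d(e^{-ih}\phi)}.
\]
\end{lemma}

\begin{proof}
The irreducible representations of $\mathsf U(m)$ are indexed by integers $\lambda_1\ge\dots\ge\lambda_m$. The restriction of $\lambda$ to $\mathsf U(m-1)$ consists of the weights $\mu$ with $\lambda_i\ge\mu_i\ge\lambda_{i+1}$~\cite[Theorem~8.1.1]{GW}. Applying this rule $r$ times shows that $\lambda$ has a nonzero vector fixed by $\mathsf U(m-r)$ only if
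\begin{equation}
 \lambda_{r+1}=\dots=\lambda_{m-r}=0 .
 \label{eq:zeros}
\end{equation}
Each summand of $p$ is invariant under right multiplication by a conjugate of $\mathsf U(m-r)$. Hence $p$ is orthogonal to the character $\chi_\lambda$ unless \eqref{eq:zeros} holds. It follows that $|\E[\overline Fp]|\le\norm{F_0}$, where $F_0$ is the part of the character expansion of $F$ that satisfies \eqref{eq:zeros}.

Write $e_j(\theta)=e^{ij\theta}$. By the Weyl character and integration formulas, multiplication by the normalized Weyl denominator is an isometry from class functions to antisymmetric functions of $m$ angles. It sends
\[
 \chi_\lambda\longmapsto\bigwedge_{l=1}^me_{\lambda_l+d+1-l},
 \qquad
 F\longmapsto\bigwedge_{l=1}^me^{ih}e_{d+1-l}.
\]
Let $P_\phi$ be the orthogonal projection onto antisymmetric functions of the form $\phi\wedge\psi$. For a wedge of orthonormal vectors, the norm of its image under $P_\phi$ equals the norm of the projection of $\phi$ onto their span.

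Under \eqref{eq:zeros}, the wedge for $\chi_\lambda$ contains every $e_j$ with $|j|\le d-r$, so $P_\phi$ fixes it. Therefore $\norm{F_0}$ is at most the norm of $P_\phi$ applied to the wedge for $F$. This norm is $\norm{\Pi_d(e^{-ih}\phi)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower-kappa}]
For $d\ge4$ and an angle $\theta_0$, let $\phi$ be the unit vector proportional to
\[
 \sum_j\max\{d/2-|j|,0\}\,e^{ij(\theta-\theta_0)}.
\]
Parseval's identity gives $\norm{(e^{i(\theta-\theta_0)}-1)\phi}=O(1/d)$. Hence $\norm{\operatorname{dist}(\theta,\theta_0)\phi}\le C_1/d$ for an absolute $C_1\ge1$. Set
\[
 \tau:=\frac1{2\eps},\qquad
 d:=\Bigl\lfloor\min\Bigl\{\frac n5,\frac{\tau\kappa}{60}\Bigr\}\Bigr\rfloor,\qquad
 \kappa':=\min\Bigl\{\kappa,\frac d{20C_1}\Bigr\}.
\]
Choose $\eps_0$ so that $\tau\ge1200C_1$. Then $d\le\tau\kappa'/60$. If $d<40C_1$, the theorem follows because at least one query is necessary. We may thus assume $\kappa'\ge2$.

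Put $\varrho=(\kappa'-1)/(\kappa'+1)$. Regard $(I-\varrho U)/(1-\varrho)$ as a real map on $\R^{2m}$ and extend it by the identity to a map $A_U$ on $\R^n$. Its singular values lie in $[1,\kappa']$. The ellipsoid $K_U=\{x:|A_Ux|\le1\}$ satisfies
\[
 \log\vol K_U=v_0-\sum_l\ell(\theta_l),\qquad
 \ell(\theta):=\log|1-\varrho e^{i\theta}|^2,
\]
where $v_0$ is known.

Suppose that an algorithm with $T\le d/4$ queries outputs $V$, and put $p(U)=\E[e^{i\tau(\log V-v_0)}\mid U]$. A membership bit is determined by one vector $Uz$. The polynomial method thus shows that $p$ has rank at most $2T\le d/2$. With $h=-\tau\ell$, correctness gives
\begin{equation}
 \operatorname{Re}(\overline Fp)\ge\tfrac23\cos\tfrac12-\tfrac13>\tfrac14
 \qquad\text{for every }U.
 \label{eq:corr}
\end{equation}

Choose $\theta_0$ with $\cos\theta_0=2\varrho/(1+\varrho^2)$. Direct differentiation and the series $\ell=-2\sum_{j\ge1}\varrho^j\cos(j\theta)/j$ give
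\[
 \omega:=|h'(\theta_0)|=\frac{2\tau\varrho}{1-\varrho^2}\ge\frac{\tau\kappa'}3\ge20d,
 \qquad
 \norm{h''}_\infty\le\frac{2\tau\varrho}{(1-\varrho)^2}=\omega\kappa'.
\]
It follows that
\[
 \norm{(-i\partial_\theta+h'(\theta_0))(e^{-ih}\phi)}
 \le\norm{(h'(\theta_0)-h')\phi}+\norm{\phi'}
 \le\frac{C_1\omega\kappa'}d+d\le\frac\omega{10}.
\]
On the frequencies $|j|\le d$, the operator on the left has eigenvalues of modulus at least $\omega-d\ge\omega/2$. Hence $\norm{\Pi_d(e^{-ih}\phi)}\le1/5$. By Lemma~\ref{lem:slater}, this contradicts \eqref{eq:corr}. Thus $T>d/4$.
\end{proof}

\subsection{Accuracy beyond the matrix regime}

\begin{theorem}[Accuracy lower bound]
\label{thm:lower-eps}
For every $a\ge1$ there are $L_0(a)$ and $c_a>0$ such that the following holds for all sufficiently large $n$ and all $n^{-a}\le\eps\le1/2$. Every quantum algorithm that solves \eqref{eq:problem} for all $L_0(a)$-analytic bodies makes at least $c_a/(\eps\sqrt{\log n})$ queries.
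\end{theorem}

\begin{proof}
Let the algorithm make $T$ queries. We may assume $1\le T\le n^a$. Put $q=\lceil2a\rceil+2$ and $D=n^q$. For a real $D\times D$ matrix $W$ and a unit vector $\theta\in\R^n$, define
\[
 g_W(\theta):=(\theta^{\otimes q})^TW\theta^{\otimes q},\qquad
 K_W:=\{t\theta:\ |\theta|=1,\ 0\le t\le e^{-g_W(\theta)}\}.
\]
Then $K_{W+\mu I}=e^{-\mu}K_W$. Let $W$ have independent $\mathcal N(0,\beta^2/n)$ entries, where $\beta=\beta(a)\le1/4$ is small, and put $\mu_0=3\eps/n$.

\emph{The bodies are analytic.}
View $W$ as a $2q$-linear form on $\R^n$. A union bound over a $1/(4q)$-net of each sphere shows that its norm is at most $C_a\beta$ with probability at least $0.99$. On this event, the function
\[
 f_{K_W}(x)=\tfrac12(x\cdot x)\exp\bigl(2W[x,\dots,x]/(x\cdot x)^q\bigr)
\]
is holomorphic on the complex ball of radius $c/q$ about each real unit vector. It differs there from $\frac12x\cdot x$ by at most $C_a\beta$. Cauchy's estimates give $\norm{D^jf_{K_W}}\le C_a^jj!$ and, for small $\beta$, $\nabla^2f_{K_W}\succeq I/2$. Thus $K_W$ and $K_{W+\mu_0I}$ are convex and $L_0(a)$-analytic.

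\emph{The volume concentrates.}
The volume of $K_W$ is a known multiple of $Z=\E_\theta e^{-ng_W(\theta)}$. Let $t$ be the inner product of two independent uniform unit vectors; its density is at most $C\sqrt ne^{-nt^2/4}$. Gaussian integration gives
\[
 \frac{\E Z^2}{(\E Z)^2}-1=\E e^{n\beta^2t^{2q}}-1
 \le n\beta^2\,\E\bigl[t^{2q}e^{n\beta^2t^2}\bigr]\le C_an^{1-q}=o(\eps^2).
\]
So $\log\vol K_W$ is within $\eps/4$ of a known number with probability at least $0.99$. The shift by $\mu_0I$ lowers it by $3\eps$. Comparing the output with a threshold gives a test whose acceptance probability $p$ satisfies
\begin{equation}
 \E\,p(W)-\E\,p(W+\mu_0I)\ge1/4 .
 \label{eq:gap}
\end{equation}
The test can be run on any membership bits, so $0\le p(W)\le1$ for all $W$, whether or not $K_W$ is convex.

\emph{A small family of projections.}
Let $\mathcal F$ be the set of orthogonal projections onto spans of at most $2T$ vectors of the form $x^{\otimes q}$. We claim that a $D\times D$ matrix $Y$ of independent standard Gaussians satisfies
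\begin{equation}
 \E\sup_{\Pi\in\mathcal F}|\Tr(Y\Pi)|\le C_aT\sqrt{n\log n}.
 \label{eq:width}
\end{equation}
A member of $\mathcal F$ of rank $r\ge1$ equals $X(X^TX)^{-1}X^T$, where $X$ has independent columns $x_1^{\otimes q},\dots,x_r^{\otimes q}$. Its entries are ratios of polynomials of degree at most $2qr$ in $nr$ variables, with positive denominator $\det X^TX$. Rounding all entries down to multiples of $D^{-2}$ is therefore determined by the signs of at most $3D^4$ such polynomials.

For $s\ge v\ge2$, a list of $s$ polynomials of degree at most $\Delta$ in $v$ variables has at most $(50\Delta s/v)^v$ sign patterns~\cite[Theorem~6.2.1]{Matousek}. Hence $\mathcal F$ contains a $1/D$-net in Frobenius norm of size $\exp(C_aTn\log n)$. Each $\Tr(Y\Pi)$ is Gaussian with variance at most $2T$, and $\E\norm Y_F\le D$. The Gaussian maximal inequality on the net proves \eqref{eq:width}.

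\emph{A band-limited prior.}
Let $\psi_0$ be the square root of the density of $W$. Then $|\widehat\psi_0|^2$ is the density of a matrix with independent $\mathcal N(0,n/(4\beta^2))$ entries. By \eqref{eq:width} and Markov's inequality, it gives mass at least $1-10^{-4}$ to
\[
 \Omega:=\{Y:\ |\Tr(Y\Pi)|\le\lambda\text{ for all }\Pi\in\mathcal F\},
 \qquad\lambda:=C_aTn\sqrt{\log n}.
\]
Let $\widehat\psi$ be the normalized restriction of $\widehat\psi_0$ to $\Omega$. Since $|\langle\psi,\psi_0\rangle|^2\ge1-10^{-4}$, the densities $|\psi|^2$ and $\psi_0^2$ are within $0.01$ in total variation. Define
\[
 P(\mu):=\int p(W+\mu I)\,|\psi(W)|^2\,dW .
\]
Then $0\le P\le1$ on $\R$, and \eqref{eq:gap} gives $P(0)-P(\mu_0)\ge1/5$.

The function $p$ is a finite linear combination of products $p_S$ of at most $2T$ membership bits. Let $\Pi_S\in\mathcal F$ project onto the span of the tensor powers of the corresponding query points. These bits cannot distinguish $W+\mu I$ from $W+\mu\Pi_S$. The contribution of $p_S$ to $P(\mu)$ is therefore a multiple of
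\[
 \int p_S(W)\,|\psi(W-\mu\Pi_S)|^2\,dW .
\]
Because $\widehat\psi$ is supported in $\Omega$, the map $\mu\mapsto\psi(\cdot-\mu\Pi_S)$ extends to an entire $L^2$-valued function of norm at most $e^{\lambda|\operatorname{Im}\mu|}$. The same holds for $\overline\psi$. Thus $P$ is entire of exponential type at most $2\lambda$. Bernstein's inequality gives
\[
 1/5\le2\lambda\mu_0=6C_aT\eps\sqrt{\log n}.\qedhere
\]
\end{proof}

\subsection{Randomized algorithms}

\begin{theorem}[Classical lower bound]
\label{thm:classical}
Every randomized algorithm that solves \eqref{eq:problem} with $\eps=1/2$ for all bodies of distortion $2$ over the unit ball makes $\Omega(n^2)$ membership queries.
\end{theorem}

\begin{proof}
Let $\sqrt n\,W$ be a standard Gaussian vector in the space of symmetric matrices with the Frobenius inner product. Put $s_0=1/10$ and $s_1=s_0(1+10^5/n)$. Consider
\[
 K_s:=\{x:2x^T(I+sW)x\le1\},\qquad\ell(s):=\log\det(I+sW).
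\]
With probability $1-o(1)$, we have $\norm W\le2$, $|\Tr W|\le\sqrt n$, and $\Tr W^2\ge0.45n$. On this event and for large $n$, both $K_{s_0}$ and $K_{s_1}$ have distortion $2$ over the ball. Moreover, for $s\in[s_0,s_1]$,
\[
 \ell'(s)=\Tr W-s\Tr\bigl[W^2(I+sW)^{-1}\bigr]\le-n/40,
\]
so $\ell(s_0)-\ell(s_1)\ge250$.

Let $\varphi$ be a $2$-Lipschitz function equal to $\log(1+t)$ on $[-1/2,1/2]$. Then $\Tr\varphi(s_iW)$ equals $\ell(s_i)$ on the above event and is a $2s_i$-Lipschitz function of $\sqrt n\,W$. By the Gaussian Poincar\'e inequality, $\ell(s_i)$ is within $10$ of a fixed number $\ell_i$ with probability at least $0.98$. Hence $\ell_0-\ell_1\ge230$. Since $\log\vol K_s$ is a known constant minus $\ell(s)/2$, a volume estimate distinguishes $s_0$ from $s_1$ with constant advantage.

Now give the algorithm the exact value $s\,x^TWx$ at each query, and fix its internal randomness. These values are linear measurements of an isotropic Gaussian vector. After Gram--Schmidt orthogonalization, the transcript of $T$ adaptive queries is a function, independent of $s$, of $T$ independent $\mathcal N(0,s^2/n)$ variables. The relative entropy between the two transcripts is thus $O(T/n^2)$. Pinsker's inequality gives $T=\Omega(n^2)$.
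\end{proof}

\section*{Discussion}

Our results leave the complexity of volume estimation for general convex bodies open. Some restriction is necessary for a polylogarithmic bound, by~\cite{CCH}. We do not know whether bounds on the curvature alone suffice, or whether the factor $n^{O(1/k)}$ in Theorem~\ref{thm:upper} is needed.

A second question concerns gates. The loop \eqref{eq:loop} acts on $n\log^{O(1)}n$ real coordinates for analytic bodies at constant accuracy, which suggests that nearly linear running time may be possible. We have not analyzed a circuit for the free motion on the sphere, and we make no claim about gate complexity.

\section*{AI Usage Disclosure}

This paper was written by an AI system. Its proofs have not been independently verified.

\end{document}
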